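# Lower bounds for modal prediction via the quantile-copula estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modal predictor of Faugeras [8] is consistent at a strictly unimodal peak. We determine how fast it, or any other predictor of the conditional mode, can converge when nothing is assumed about the shape of the peaks. On compact sets, we suppose that the response density and the copula density have $s\ge2$ bounded derivatives and are bounded below, and that the local dependence function of the copula is bounded away from zero. The minimax $L^p$ rate is then $n^{-(s+p-2)/(p(2s+2))}$ for $1\le p<2$, and $(\ln n/n)^{s/(p(2s+2))}$ for $2\le p<\infty$. Suitably tuned, the quantile-copula predictor attains this rate when $p\ge(3s-6)/(2s-1)$. For smaller $p$, a second lower bound holds it at $n^{-1/3}$, for smooth kernels and all vanishing bandwidths of at least the order used in [8]. Smoothing the empirical distribution function of the response restores the minimax rate.

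**Key Words:** Modal regression, Minimax lower bounds, Copulas, Local dependence, Cube root asymptotics.

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a real pair $(X,Y)$, with marginal distribution functions $F$ and $G$. How accurately can one learn the most likely value $\theta(x)$ of $Y$ given $X=x$? We measure the performance of a predictor $T$ at a new value of $X$ by the risk

$$R_p(T)=\Big(E\int_{F(x)\in I}|T(x)-\theta(x)|^p\,dF(x)\Big)^{1/p},\tag{1}$$

where $I\subset(0,1)$ is a compact interval.

As a toy model, let the conditional density be a mixture of two well separated Normal densities, with a weight that varies with $x$. The mode jumps when the two peaks have equal heights. Such situations motivate the predictor of Faugeras [8], which maximizes the quantile-copula estimator of [7]. It is shown in [8] to be consistent at a fixed $x$, on an interval where the conditional density is strictly unimodal. No rate is given for the mode.

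The rates we know of in the literature all rest on a quantitative condition on the peak. Tsybakov [17] assumes a nondegenerate Hessian. Donoho and Liu [6] and Arias-Castro, Qiao and Zheng [2] prescribe the decay of the density around its mode. For modal regression, curvature conditions are used by Chen et al. [4], by Ota, Kato and Hara [13] and, under privacy constraints, by Bhattacharjee and Auddy [3]. These results give no uniform control of the global mode when peaks flatten or compete.

We show that dependence between $X$ and $Y$ can replace such conditions. If $g$ is the density of $Y$ and $c$ the copula density, then

$$f(y|x)=g(y)\,c(F(x),G(y)).\tag{2}$$

The mixed derivative of $\ln f$ is therefore governed by $\partial_u\partial_v\ln c$, the local dependence function of Holland and Wang [10]. When this function is bounded below by a positive constant, few values of $x$ can have a nearly ambiguous mode, whatever the shape of $g$. For $g$ and $c$ of smoothness $s$ and bounded below (Assumption A), we prove that the minimax risk has the exact order

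$$r_n=\begin{cases}n^{-\frac{s+p-2}{p(2s+2)}},&1\le p<2,\\[4pt](\ln n/n)^{\frac{s}{p(2s+2)}},&2\le p<\infty.\end{cases}\tag{3}$$

For $p=1$, this is the usual rate at a nondegenerate mode, such as the $n^{-1/4}$ of [4] when $s=3$, now obtained without any curvature. For $s=2$ and $p\ge2$, the predictor of [8] with its original bandwidths is optimal, including the logarithm.

A second lower bound concerns that predictor itself. Near a unique interior mode where $g'\ne0$, and for bandwidths of at least the original order, the fitted curve takes only $O_P(n^{1/3})$ values. It cannot converge faster than $n^{-1/3}$, and so it loses its $L^1$ optimality as soon as $s>5$.

Several ingredients have known origins. The monotonicity of $\theta$ is the argument of Topkis [16]. Our $L^2$ stability inequality is akin to the bounds on gradients of convex functions used in optimal transport, see Delalande and Mérigot [5]. The reductions to testing are standard [18]. Cube root rates for non-smooth criteria are classical [11], and the count $n^{1/3}$ parallels the number of jumps of the Grenander estimator [9].

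Section 2 presents the predictors and the assumptions. Section 3 establishes the rate (3), and section 4 the cube root bound. The toy model is worked out in section 5, and auxiliary results are proved in the appendix, section 6.

## 2 The quantile-copula modal predictor

### 2.1 Definition of the predictors

Let $F_n,G_n$ be the empirical distribution functions, $K$ a kernel, and $h=h_n$, $a=a_n$ two bandwidths. Set

$$\hat g(y)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{y-Y_i}h\Big),\qquad \hat c_n(u,v)=\frac1{na^2}\sum_{i=1}^nK\Big(\frac{u-F_n(X_i)}a\Big)K\Big(\frac{v-G_n(Y_i)}a\Big).$$

The estimator of [7, 8] and its smoothed variant are

$$\hat f_n(y|x)=\hat g(y)\hat c_n(F_n(x),G_n(y)),\qquad \tilde f_n(y|x)=\hat g(y)\hat c_n(F_n(x),\tilde G_n(y)),$$

where $\tilde G_n(y)=\int_{-\infty}^y\hat g$.

Modes are sought in a fixed compact interval $J$. We write $\theta(x)$, $\hat\theta_n(x)$ and $\tilde\theta_n(x)$ for measurable choices of maximizers over $J$ of $f(\cdot|x)$, $\hat f_n(\cdot|x)$ and $\tilde f_n(\cdot|x)$. Since $\hat f_n$ has jumps, a maximizer means the limit of a maximizing sequence.

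### 2.2 Assumptions and uniform bounds

The intervals $I$ and $J$ have positive length. Fix compact intervals $I^+\subset(0,1)$ and $J^+$ containing them in their interiors, an integer $s\ge2$, and constants $B,\tau>0$.

**Assumption A**

(i) $F$ is continuous, and the densities $g$ and $c$ exist;

(ii) $g$ on $J^+$, and $c$ on $I^+\times G(J^+)$, are at least $1/B$ and have continuous derivatives of orders $0,\dots,s$ bounded by $B$;

(iii) $\partial_u\partial_v\ln c\ge\tau$ on $I\times G(J)$.

Let $\mathcal P$ be the class of laws satisfying A. Negative local dependence is covered by changing $X$ into $-X$.

**Assumption B**

(i) $K$ is three times continuously differentiable and supported in $[-1,1]$;

(ii) $\int K=1$ and $\int t^jK(t)\,dt=0$ for $1\le j<s$.

Almost surely, both predictors depend on $x$ and the $X_i$ only through $F(x)$ and the $F(X_i)$. We may thus take $X$ uniform on $[0,1]$, and we write $u$ for $x$.

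Throughout, $n$ is large, $|L|$ is the Lebesgue measure of $L$, and $\|\cdot\|_m$ is the $L^m$ norm of a random variable. We write $\asymp$ for equality of orders. The letter $C$ denotes constants independent of $n$. Except in section 4, they are also uniform over $\mathcal P$.

Put $Z_n=\max(\sup|F_n-F|,\sup|G_n-G|)$. Fix a compact neighbourhood $J'$ of $J$ in the interior of $J^+$.

**Proposition 2.1.** *Assume A (i)-(ii) and B. Let $a,h\to0$, with $a\ge n^{-1/4}$ and $h\ge n^{-1/2}$. There is an event $\Omega_n$, with $P(\Omega_n^c)\le Cn^{-2}$, on which $Z_n\le\sqrt{\ln n/n}$ and*

$$|\hat g^{(j)}(y)-g^{(j)}(y)|\le Ch^{-j}\Big(h^s+\sqrt{\tfrac{\ln n}{nh}}\Big),$$

$$|\partial_v^j\hat c_n(F_n(u),v)-\partial_v^jc(u,v)|\le Ca^{-j}\Big(a^s+\sqrt{\tfrac{\ln n}{na^2}}\Big)$$

*for all $j\le2$, $u\in I$, $y\in J'$ and $v\in G(J')$. For every $m<\infty$ and at each fixed point, the left-hand sides multiplied by $\mathbb I_{\Omega_n}$ obey the same bounds in $\|\cdot\|_m$, with $\ln n$ replaced by $1$ and $C$ depending on $m$.*

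The proof is in section 6.1.

## 3 Minimax prediction of the conditional mode

### 3.1 Stability of the mode under local dependence

Write $\ell(u,y)=\ln f(y|u)$, and let $\rho(u,y)=\ell(u,\theta(u))-\ell(u,y)$ be the regret of predicting $y$. By (2), $\partial_u\partial_y\ell\ge\sigma:=\tau/B$ on $I\times J$. Hence

$$\ell(u',y')-\ell(u',y)-\ell(u,y')+\ell(u,y)\ge\sigma(u'-u)(y'-y),\qquad u\le u',\ y\le y'.\tag{4}$$

If we had $u<u'$ and $\theta(u')<\theta(u)$, the left side of (4) would be nonpositive for $y=\theta(u')$ and $y'=\theta(u)$. So every choice of $\theta$ is nondecreasing. In particular, the mode is unique except at countably many $u$, and the risk (1) is unambiguous.

We measure the ambiguity of the mode at $u$ by the two quantities

$$D(u,\varepsilon)=\max\{|y-\theta(u)|:\ y\in J,\ \rho(u,y)\le\varepsilon\},$$

$$d(u,\varepsilon)=\max\{|y-\theta(u)|:\ y\in J,\ \rho(u,y)\le\varepsilon|y-\theta(u)|\}.$$

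**Proposition 3.1.** *Under Assumption A, for every $\varepsilon>0$,*

$$\int_ID(u,\varepsilon)^2du\le\frac{16|J|\varepsilon}\sigma,\qquad\int_Id(u,\varepsilon)\,du\le\frac{8|J|\varepsilon}\sigma.$$

*Proof.* Inequality (4) is invariant under $(u,y)\mapsto(-u,-y)$. It thus suffices to treat deviations to the right, with half the constants. In either definition, let $\theta(u)+b(u)$ be the largest admissible $y$. For $z\in J$, set

$$A_z=\{u\in I:\ \theta(u)<z<\theta(u)+b(u)/2\}.$$

Let $u<u'$ both belong to $A_z$. Apply (4) with $y=\theta(u')<z$ and $y'=\theta(u)+b(u)$. Since $\theta(u)$ and $\theta(u')$ are maximizers, we get

$$\rho\big(u,\theta(u)+b(u)\big)\ge\sigma(u'-u)\,b(u)/2.\tag{5}$$

In the case of $d$, the left side is at most $\varepsilon b(u)$. So $|A_z|\le2\varepsilon/\sigma$, and Fubini's theorem gives $\int_Ib=2\int_J|A_z|\,dz\le4|J|\varepsilon/\sigma$.

In the case of $D$, (5) gives $(u'-u)(z-\theta(u))\le\varepsilon/\sigma$. As $\theta$ is nondecreasing, every $u\in A_z$ satisfies

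$$\int_{A_z\cap[u,1]}(z-\theta(t))\,dt\le(\sup A_z-u)(z-\theta(u))\le\varepsilon/\sigma.$$

Letting $u$ decrease to $\inf A_z$ gives the same bound for the integral over $A_z$. Therefore

$$\int_I\frac{b(u)^2}8\,du=\int_J\int_{A_z}(z-\theta(u))\,du\,dz\le\frac{|J|\varepsilon}\sigma.\qquad\square$$

### 3.2 A lower bound for all predictors

**Theorem 3.1.** *There is a constant $B_0$, depending only on $s$ and the fixed intervals, such that for $\tau\le1/2$, $B\ge B_0$ and $1\le p<\infty$,*

$$\liminf_{n\to\infty}\ r_n^{-1}\inf_T\sup_{\mathcal P}R_p(T)>0.$$

*This remains true if $T$ may use the true margins $F$ and $G$.*

*Proof.* After an affine change of $y$, which only affects $B_0$, we have $J=[-2,2]$.

**Base laws.** Take $c_0(u,v)=1+\frac12(2u-1)(2v-1)$, for which $\partial_u\partial_v\ln c_0=2/c_0^2\ge8/9$. Fix $u_0\ne1/2$ in the interior of $I$. Let $q_0$ be a smooth positive density on $\mathbb R$ which is constant on $[-1,1]$, strictly increasing to the left of this interval and strictly decreasing to its right. For $\kappa\in[0,1]$, let $q_\kappa$ be the density proportional to $q_0(y)e^{-\kappa y^2/2}$. Define $G$ by

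$$\int_0^{G(y)}c_0(u_0,v)\,dv=\int_{-\infty}^yq_\kappa.$$

With $X$ uniform and copula density $c_0$, the conditional density is

$$f_0(y|u)=q_\kappa(y)\,\frac{c_0(u,G(y))}{c_0(u_0,G(y))}.\tag{6}$$

It is also the joint density. For $B_0$ large, these laws satisfy A (ii) with the constant $B_0/2$, for every $\kappa\in[0,1]$.

**Perturbations.** Let $\varphi$ be smooth, even and supported in $(-1,1)$, with $\varphi=1$ on $[-\frac12,\frac12]$ and $\int\varphi=0$. Let $\psi(t)$ be either $\varphi(t)$ or $t\varphi(t)$. We add to $f_0$, with arbitrary signs, functions

$$b_j(u,y)=\eta a^s\varphi\Big(\frac{u-u_j}a\Big)\psi\Big(\frac{y-y_j}a\Big)$$

with disjoint supports in $I\times[-1,1]$. Since $\int\varphi=\int\psi=0$, both margins are unchanged. The copula density changes by at most $C\eta$, as do its derivatives up to order $s\ge2$. For a small fixed $\eta$, the perturbed laws are therefore in $\mathcal P$. Moreover,

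$$\iint b_j^2/f_0\le C\eta^2a^{2s+2}.\tag{7}$$

**The case $p\ge2$.** Take $\kappa=0$, $\psi=\varphi$, $u_j=u_0$ and $a=(\ln n/n)^{1/(2s+2)}$. Choose $N\asymp1/a$ functions $b_j$ whose supports in $y$ lie in $[\frac12,1]$. Let $P_+$ be the average of the $N$ sample laws corresponding to $f_0+b_j$. Define $P_-$ likewise from $[-1,-\frac12]$, and let $P_0$ be the sample law under $f_0$. Disjointness of the supports and (7) give

$$\chi^2(P_\pm,P_0)\le N^{-1}\big(1+C\eta^2a^{2s+2}\big)^n\le N^{-1}n^{C\eta^2}.$$

For small $\eta$ this tends to zero, and so does the total variation distance between $P_+$ and $P_-$.

By (6), $|f_0(y|u)-q_0(y)|\le C_1|u-u_0|$ for all $y$. Let $W$ be the interval $|u-u_0|\le\eta a^s/(4C_1)$. For $u\in W$, the density $f_0+b_j$ is at least $\max q_0+\frac34\eta a^s$ at $y_j$. Outside $[y_j-a,y_j+a]$, it is at most $\max q_0+\frac14\eta a^s$.

Thus $\theta(u)\ge\frac12$ for each component of $P_+$, and $\theta(u)\le-\frac12$ for each component of $P_-$. The average of $E|T(u)-\theta(u)|^p$ over the $2N$ laws is then at least

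$$2^{-p-1}\big[P_+(T(u)<0)+P_-(T(u)\ge0)\big]\ge2^{-p-2}.\tag{8}$$

Integrating over $W$ gives $\sup_{\mathcal P}R_p(T)^p\ge a^s/C=r_n^p/C$.

**The case $p<2$.** Take $a=n^{-1/(2s+2)}$, $\kappa=a^{s-2}$ and $\psi(t)=t\varphi(t)$. Tile the plane by a grid of squares of side $2a$, whose position is chosen below. Let $(u_j,y_j)$ be the centres of the squares contained in $I\times[-1,1]$. For signs $\omega=(\omega_j)$, set $f_\omega=f_0+\sum_j\omega_jb_j$. Denote its logarithm by $\ell_\omega$ and its mode by $\theta_\omega$, the value $\omega=0$ standing for the base law.

Let $W$ be the interval $|u-u_0|\le\eta\kappa$. By (6), for $u\in W$ the first two $y$-derivatives of $\ell_\omega-\ln q_\kappa$ are bounded on $J$ by $C\eta\kappa$. For small $\eta$, this is at most $\kappa/4$. It follows that $\theta_\omega(u)$ is the unique zero of $\partial_y\ell_\omega(u,\cdot)$ in $J$, that it lies in $[-\frac14,\frac14]$, and that

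$$-2\kappa\le\partial_y^2\ell_\omega(u,y)<0,\qquad|y|\le1.\tag{9}$$

Call $u\in W$ central if $|u-u_j|\le a/2$ and $|\theta_0(u)-y_j|\le a/2$ for some $j$. Under a uniform random shift of the grid, each $u\in W$ is central with probability $1/4$. We can therefore fix a grid for which the central points have measure at least $|W|/4$.

For a central $u$, we have $\partial_yf_\omega(\theta_0(u)|u)=\omega_j\eta a^{s-1}$. By (9), whatever the other signs,

$$\omega_j\big(\theta_\omega(u)-\theta_0(u)\big)\ge\frac{\eta a^{s-1}}{C\kappa}=\frac{\eta a}C.$$

By (7), for small $\eta$, two sample laws that differ only in $\omega_j$ are at total variation distance at most $1/2$. As in (8), the average over $\omega$ of $E|T(u)-\theta_\omega(u)|^p$ is at least $\frac14(\eta a/C)^p$. Integrating over the central points gives a lower bound of order $\kappa a^p=r_n^p$.

In each case, all the laws used have the same margins, which proves the last assertion. $\square$

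**Remark 3.1.** By (8), no predictor is consistent at the single point $u_0$ uniformly over $\mathcal P$. Some averaging over $x$ is thus necessary.

Assumption A (iii) cannot simply be dropped either. Take $X$ and $Y$ independent, with $g(y)=q_0(y)+n^{-1}\varphi(4y\pm3)$. The two sample laws are asymptotically indistinguishable, while their modes are at distance at least $1$ for every $x$.

### 3.3 Attainment of the bound

**Theorem 3.2.** *Assume B and let $1\le p<\infty$. Choose the bandwidths as follows:*

- *if $p<2$, take $h_n=a_n\asymp n^{-1/(2s+2)}$;*
- *if $p\ge2$, take $a_n\asymp(\ln n/n)^{1/(2s+2)}$ and $a_n^2\le h_n\le a_n$.*

*Then*

$$\sup_{\mathcal P}R_p(\tilde\theta_n)\le Cr_n,\qquad\sup_{\mathcal P}R_p(\hat\theta_n)\le C\max(r_n,n^{-1/3}).$$

For $s=2$ and $p\ge2$, this covers the bandwidths $h_n\asymp(\ln n/n)^{1/5}$ and $a_n\asymp(\ln n/n)^{1/6}$ of [8].

*Proof.* The event $\Omega_n^c$ contributes $O(n^{-2})$ to $R_p^p$, which is negligible. For either estimator, let $e(u,y)$ be its logarithm minus $\ell(u,y)$, and let $\Delta(u)$ be the distance from its maximizer to $\theta(u)$. Set both to zero outside $\Omega_n$.

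Let $\xi$ stand for $G_n-G$ or $\tilde G_n-G$, according to the estimator. Since $\tilde G_n$ is the convolution of $G_n$ with the rescaled kernel, we have $\sup_J|\xi|\le C(Z_n+h^s)\le Ca^s$ on $\Omega_n$ in both cases. By Proposition 2.1, the estimators are then bounded away from zero on $I\times J$, so $e$ is well defined.

Let $p\ge2$. Proposition 2.1 gives $\sup_{I\times J}|e|\le Ca^s$, so that $\Delta(u)\le D(u,2Ca^s)$. By Proposition 3.1,

$$\int_I\Delta^p\le|J|^{p-2}\int_I\Delta^2\le Ca^s\le Cr_n^p.$$

Now let $p<2$, and fix $m\ge2$ with $1/m<2-p$. Define

$$S_t(u)=\sup_{y\in J,\ |y-\theta(u)|>t}\frac{|e(u,y)-e(u,\theta(u))|}{|y-\theta(u)|},$$

an empty supremum being zero. Proposition 6.1 shows that $\|S_t(u)\|_2\le w(t)$ for $u\in I$ and $0<t\le|J|$, where

$$w(t)=Ca^{s-1}\min\{1,(a/t)^{1-1/m}\}+C(nt)^{-1/2}.\tag{10}$$

The last term is absent for $\tilde f_n$.

If $\Delta(u)>t$, the regret of the predictor is at most $S_t(u)\Delta(u)$, so that $\Delta(u)\le d(u,S_t(u))$. The function $d(u,\cdot)$ is nondecreasing and not random. Chebyshev's inequality and Proposition 3.1 thus yield

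$$\int_IE\big[\Delta\,\mathbb I_{\Delta>t}\big]du\le\int_I\Big[d(u,w(t))+\sum_{k\ge0}4^{-k}d(u,2^{k+1}w(t))\Big]du\le Cw(t).\tag{11}$$

Take $t_0=n^{-1/3}$ for $\hat\theta_n$ and $t_0=1/n$ for $\tilde\theta_n$. For $p=1$, (11) gives $\int_IE\Delta\le t_0+Cw(t_0)$, which is the claim. For $1<p<2$, it gives

$$\int_IE\Delta^p\le t_0^p+C\sum_tt^{p-1}w(t),$$

where the sum runs over $t=2^kt_0\le|J|$, $k\ge0$.

Since $0<p-1<1-1/m$, the first term of (10) contributes $O(a^{s+p-2})=O(r_n^p)$. The second contributes $O(n^{-p/3})$ if $p<3/2$, and $O(n^{-1/2}\ln n)=o(r_n^p)$ otherwise. $\square$

## 4 A cube root bound for the quantile-copula predictor

### 4.1 The range of the fitted curve

The term $n^{-1/3}$ in Theorem 3.2 cannot be removed. At a maximizer of $\hat f_n$, the graph of $G_n$ must be touched from one side by a curve of bounded curvature, and few points allow this. We consider all bandwidths such that

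$$a_n,h_n\to0,\qquad\liminf\frac{na_n^6}{\ln n}>0,\qquad\liminf\frac{nh_n^5}{\ln n}>0.\tag{12}$$

These are the vanishing bandwidths of at least the order used in [8]. We make no claim about smaller ones.

**Theorem 4.1.** *Fix a law satisfying A (i)-(ii), and assume B and (12). Let $u_1$ be an interior point of $I$ at which $f(\cdot|u_1)$ has a unique maximizer $y_1$ on $J$. Suppose that $y_1$ is interior to $J$ and that $g'(y_1)\ne0$. Then there are a neighbourhood $I_1$ of $u_1$ and random sets $\mathcal Y_n\subset\{Y_1,\dots,Y_n\}\cap J$ such that, for large $n$,*

*(i) on $\Omega_n$, $\hat\theta_n(u)\in\mathcal Y_n$ for all $u\in I_1$;*

*(ii) $E\,\#(\mathcal Y_n\cap L)\le Cn^{1/3}|L|$ for every interval $L$.*

*Consequently, $\hat\theta_n$ takes $O_P(n^{1/3})$ values on $I_1$, and for all $u\in I_1$ and $t>0$,*

$$P\big(|\hat\theta_n(u)-\theta(u)|\le tn^{-1/3}\big)\le Ct+Cn^{-2}.\tag{13}$$

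*Proof.* Let $\Gamma_n$ be the empirical distribution function of the uniform variables $V_i=G(Y_i)$. On $\Omega_n$, in the variable $v=G(y)$, the logarithm of $\hat f_n(y|u)$ is

$$\chi(v)+\gamma(\Gamma_n(v)),\qquad\text{where }\chi=\ln\hat g\circ G^{-1},\quad\gamma=\ln\hat c_n(F_n(u),\cdot).\tag{14}$$

By Proposition 2.1 and (12), $\chi''$ and $\gamma''$ are bounded by a constant. Moreover, $\chi$, $\gamma$ and their first derivatives converge to their population versions, uniformly in $u$ and $v$.

Put $v_1=G(y_1)$. The first order condition at $y_1$ reads

$$\partial_v\ln c(u_1,v_1)=-g'(y_1)/g(y_1)^2=:\beta\ne0.$$

Choose an interval $\mathcal V\subset G(J)$ centred at $v_1$, and a neighbourhood $I_1$, so that for large $n$ both $-\chi'$ and $\gamma'$ are within $|\beta|/4$ of $\beta$ on $\mathcal V$, for all $u\in I_1$. By uniqueness of $y_1$ and uniform convergence, we can shrink $I_1$ so that $\hat v=G(\hat\theta_n(u))$ lies in the middle third of $\mathcal V$.

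We treat the case $\beta>0$. The case $\beta<0$ follows by the same argument, applied to the left-continuous version of (14) and the reflected sample $1-V_i$.

As $\gamma$ is increasing on $\mathcal V$, the function (14) is upper semicontinuous near $\hat v$ and attains its maximum at $\hat v$. Put $\delta=n^{-1/3}$. For $|v-\hat v|\le\delta$, we obtain

$$\Gamma_n(v)\le\Psi(v):=\gamma^{-1}\big(\gamma(\Gamma_n(\hat v))+\chi(\hat v)-\chi(v)\big).$$

Here $\Psi(\hat v)=\Gamma_n(\hat v)$, $\Psi'(\hat v)\in[\frac12,2]$ and $|\Psi''|\le C$. Thus, for a constant $M$ and some $\lambda\in[\frac12,2]$,

$$\Gamma_n(v)-\Gamma_n(\hat v)\le\lambda(v-\hat v)+M(v-\hat v)^2\qquad\text{for }|v-\hat v|\le\delta.\tag{15}$$

The right side is negative just to the left of $\hat v$, so $\hat v$ is one of the $V_i$. Let $\mathcal Y_n$ consist of the $Y_i$ for which $V_i$ lies in the middle third of $\mathcal V$ and satisfies (15), in place of $\hat v$, for some $\lambda\in[\frac12,2]$. This proves (i).

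To prove (ii), condition on the value of $V_i$. Let $N(t)$ and $N'(t)$ count the other observations within distance $t/n$ to its right and to its left. Put $k=n\delta=n^{2/3}$, so that $\delta=k^{-1/2}$. Then (15) implies

$$N(t)\le(\lambda+Mk^{-1/2})\,t,\qquad1+N'(t)\ge(\lambda-Mk^{-1/2})\,t,\qquad0\le t\le k.\tag{16}$$

The other observations are distributed as a Poisson process of rate $n$ on $[0,1]$, conditioned to have $n-1$ points. On a window of length $2\delta$, their law has a density with respect to the unconditioned process. By Stirling's formula, this density is at most

$$\frac{\max_jP\big(\mathrm{Poisson}(n(1-2\delta))=j\big)}{P\big(\mathrm{Poisson}(n)=n-1\big)}\le C.$$

By Proposition 6.2, the conditional probability that (16) holds for some $\lambda\in[\frac12,2]$ is therefore at most $C/k$. Hence

$$E\,\#(\mathcal Y_n\cap L)\le n\cdot B|L|\cdot C/k,$$

which is (ii). The last two assertions follow from Markov's inequality, with $L=J$ and with $L=[\theta(u)-t\delta,\theta(u)+t\delta]$. $\square$

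**Corollary 4.1.** *Let $\tau\le1/2$, $B\ge B_0$ and $1\le p<\infty$, and let the kernel satisfy Assumption B. The minimax risk over $\mathcal P$ has order $r_n$. With the bandwidths of Theorem 3.2,*

$$\sup_{\mathcal P}R_p(\hat\theta_n)\asymp\max(r_n,n^{-1/3}).$$

*This is the minimax order if and only if $p\ge(3s-6)/(2s-1)$. For smaller $p$, no bandwidths satisfying (12) give a maximal risk $o(n^{-1/3})$.*

*Proof.* The first claim combines Theorems 3.1 and 3.2. By (3), $r_n\ge n^{-1/3}$ exactly when $p\ge(3s-6)/(2s-1)$, and then the same two theorems give the second claim.

Otherwise $s\ge6$, and the bandwidths of Theorem 3.2 satisfy (12). Consider the law (6) with $\kappa=1$. At $u_0$ it has the unique mode $0$. The first order condition shows that $g'(0)\ne0$, because $\partial_vc_0(u_0,\cdot)=2u_0-1\ne0$. Taking $t$ small in (13) and integrating over $I_1$ gives $R_p(\hat\theta_n)\ge n^{-1/3}/C$, for any bandwidths satisfying (12). $\square$

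### 4.2 A remark on implementation

The proof of Theorem 4.1 uses only the uniform convergence of the two fitted factors and of their first derivatives, together with a bound on their second derivatives. It applies even if $\hat g$ and $\hat c_n$ are replaced by the true $g$ and $c$. The loss comes from evaluating the copula density at $G_n(y)$. By Theorem 3.2, using $\tilde G_n(y)$ removes it, with no additional bandwidth to choose.

Following Abraham, Biau and Cadre [1], it is suggested in [8] to approximate $\hat\theta_n$ by maximizing over the observed responses. In the setting of Theorem 4.1, this shortcut is exact on $\Omega_n$ for $u\in I_1$, provided that left limits at the observations are also examined when $g'(y_1)>0$.

## 5 An illustration on the toy model

Let $X$ be uniform on $[0,1]$ and

$$f(y|u)=(1-u)\phi_1(y)+u\phi_2(y),$$

where $\phi_1,\phi_2$ are Normal densities with means $1$ and $2$ and a common standard deviation below $1/2$. At $u=1/2$ this is a bimodal density as in the introduction of [8], and the mode jumps there. All modes lie in $[1,2]$, so we take $J=[0,3]$.

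The likelihood ratio $\Lambda=\phi_2/\phi_1$ has a positive derivative, and

$$\partial_u\partial_y\ln f=\frac{\Lambda'}{(1-u+u\Lambda)^2}>0.$$

Thus Assumption A holds for every $s$, with suitable constants. With the kernel and bandwidths of Theorem 3.2, we get $R_1(\tilde\theta_n)=O(n^{-(s-1)/(2s+2)})$. The exponent approaches $1/2$ as $s$ grows, in spite of the jump.

On the other hand, $g=(\phi_1+\phi_2)/2$ and

$$\partial_y\frac{f(y|u)}{g(y)}=\frac{2(2u-1)\Lambda'}{(1+\Lambda)^2}.$$

Hence $g'(\theta(u))\ne0$ for $u\ne1/2$, and Theorem 4.1 applies at all but countably many $u\in I$. The $L^1$ risk of $\hat\theta_n$ is at least of order $n^{-1/3}$, for every kernel satisfying B and all bandwidths satisfying (12).

## 6 Appendix

### 6.1 Proof of Proposition 2.1

Let $c_n$ be the analogue of $\hat c_n$ computed from $(U_i,V_i)=(F(X_i),G(Y_i))$. The expectation of $\partial_v^jc_n$ is the convolution of $\partial_v^jc$ with the rescaled product kernel. By Taylor's formula, its bias is $O(a^{s-j})$.

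The variable $na^{2+j}\partial_v^jc_n(u,v)$ is a sum of $n$ independent bounded terms, each of variance $O(a^2)$. By Bernstein's inequality, its deviation from its mean has $L^m$ norm $O(\sqrt{na^2})$. Apply the same inequality on a grid of mesh $n^{-2}$, and use the Lipschitz continuity of $K$ and $K^{(j)}$ between grid points. This bounds the deviation uniformly by $C\sqrt{na^2\ln n}$, outside an event of probability $O(n^{-2})$. So $c_n$ obeys the stated bounds. The same argument in one dimension treats $\hat g$.

It remains to account for the ranks. The Dvoretzky-Kiefer-Wolfowitz inequality [12] gives $P(Z_n>z)\le4e^{-2nz^2}$. Hence $\|Z_n\|_m\le Cn^{-1/2}$, and $Z_n\le\sqrt{\ln n/n}\le a/2$ outside an event of probability $4n^{-2}$. Outside a further event of probability $O(n^{-2})$, Bernstein's inequality and a covering show that every square of side $4a$ centred in $I\times G(J')$ contains at most $Cna^2$ points $(U_i,V_i)$. Let $\Omega_n$ be the event where all these bounds hold.

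On $\Omega_n$, only points in the square centred at $(u,v)$ contribute to $\partial_v^j\hat c_n(F_n(u),v)$ or to $\partial_v^jc_n(u,v)$. The arguments of the kernels in the two sums differ by at most $2Z_n/a$. Therefore

$$|\partial_v^j\hat c_n(F_n(u),v)-\partial_v^jc_n(u,v)|\le Ca^{-j-1}Z_n,$$

which gives both the uniform bounds and the moment bounds. $\square$

### 6.2 Two auxiliary propositions

**Proposition 6.1.** *In the case $p<2$ of Theorem 3.2, one has $\|S_t(u)\|_2\le w(t)$ for $u\in I$ and $0<t\le|J|$, with $w$ given by (10). For $\tilde f_n$, the term $(nt)^{-1/2}$ can be omitted.*

*Proof.* All errors are set to zero outside $\Omega_n$. Put $y_0=\theta(u)$, let $\gamma$ be as in (14), and write $e=e_1+e_2$ with

$$e_1(y)=\ln\frac{\hat g(y)}{g(y)}+\gamma(G(y))-\ln c(u,G(y)),\qquad e_2(y)=\xi(y)\int_0^1\gamma'\big(G(y)+z\xi(y)\big)dz.$$

**The term $e_1$.** On $\Omega_n$, the two fitted factors are bounded below and have bounded first derivatives. The moment bounds of Proposition 2.1 thus give $\|e_1^{(j)}(y)\|_m\le Ca^{s-j}$ for $j\le2$.

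On an interval $L\subset J$ of length $a$, any $C^1$ function $\phi$ satisfies $\sup_L|\phi|\le a^{-1}\int_L|\phi|+\int_L|\phi'|$. By Minkowski's inequality,

$$\big\|\sup_L|e_1|\big\|_m\le Ca^s,\qquad\big\|\sup_L|e_1'|\big\|_m\le Ca^{s-1}.$$

For $r\ge a$, cover $J\cap[y_0-r,y_0+r]$ by $O(r/a)$ such intervals. The supremum of $|e_1|$ over this set then has $L^m$ norm at most $Ca^s(r/a)^{1/m}$.

For $t\ge a$, summing over the shells $2^kt<|y-y_0|\le2^{k+1}t$ bounds the contribution of $e_1$ to $\|S_t\|_2$ by $Ca^{s-1}(a/t)^{1-1/m}$. For $t<a$, we also use the bound on $e_1'$ within distance $a$ of $y_0$, and obtain $Ca^{s-1}$.

**The term $e_2$.** On $\Omega_n$, we have $|\xi|\le Ca^s$, $|\gamma'|\le C$ and $|\gamma''|\le C\ln n$. Hence

$$|e_2(y)-e_2(y_0)|\le C|\xi(y)-\xi(y_0)|+Ca^s\ln n\,|y-y_0|.$$

The factor $a^s\ln n$ is dominated by the first term of (10). For $\tilde f_n$, we have $|\xi'|=|\hat g-g|\le Ca^s$, and the proof is complete.

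For $\hat f_n$, we use the bound

$$\Big\|\sup_{y\in J,\ |y-y_0|\le r}|\xi(y)-\xi(y_0)|\Big\|_2\le C\sqrt{r/n}.$$

Indeed, on either side of $G(y_0)$, the increments of $\Gamma_n(v)-v$ are distributed as those starting from $0$, up to sign and the convention at jumps. If $Br\le1/2$, the bound follows from Doob's inequality for the martingale $(\Gamma_n(v)-v)/(1-v)$. Otherwise it follows from $\|Z_n\|_2\le Cn^{-1/2}$. Summing over the same shells gives the contribution $C(nt)^{-1/2}$. $\square$

**Proposition 6.2.** *Let $N,N'$ be independent Poisson processes of unit rate, and fix $M>0$. For large $k$, the probability that (16) holds for some $\lambda\in[\frac12,2]$ is at most $C/k$.*

*Proof.* We use two classical facts, for which see Takács [15]. Let $\mu>0$.

(a) The ballot theorem states that

$$P\big(N(t)\le\mu t\text{ for all }t\le k\big)=E\big(1-N(k)/(\mu k)\big)_+.$$

(b) Let $H=\inf\{t:\mu t>1+N'(t)\}$. Then $\mu H$ is distributed as the total progeny of a branching process with Poisson$(1/\mu)$ offspring. It has the Borel law $P(\mu H=j)=e^{-j/\mu}(j/\mu)^{j-1}/j!$, $j\ge1$; see also [14].

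Put $\varepsilon=k^{-1/2}$, and let $\mu=1+z\varepsilon\in[\frac14,4]$. Denote the probability in (a) by $\pi(z)$, and set $\pi'(z)=P(H\ge k)$.

The variable $Z=\varepsilon(N(k)-k)$ satisfies $P(Z\le-x)\le e^{-x^2/2}$ for $x\ge0$. Thus

$$\pi(z)=\frac\varepsilon\mu E(z-Z)_+\le C\varepsilon\big(z_++e^{-z^2/2}\big).$$

The survival probability $\zeta=P(H=\infty)$ solves $1-\zeta=e^{-\zeta/\mu}$. Since $-\ln(1-\zeta)\ge\zeta+\zeta^2/2$, we get $\zeta\le2(1/\mu-1)_+\le8\varepsilon z_-$. By Stirling's formula,

$$P(\mu H=j)\le\mu j^{-3/2}e^{-j(1/\mu-1+\ln\mu)}\le4j^{-3/2}e^{-j(\mu-1)^2/C}.$$

Summing over $j\ge\mu k$ yields

$$\pi'(z)\le C\varepsilon\big(z_-+e^{-z^2/C}\big).$$

Suppose that (16) holds, and let $z=\lfloor(\lambda-1)/\varepsilon-M\rfloor$ and $M'=2M+1$. Then $N(t)\le(1+(z+M')\varepsilon)t$ and $1+N'(t)\ge(1+z\varepsilon)t$ on $[0,k]$. For large $k$, both slopes lie in $[\frac14,4]$. By independence and a union bound over $z$, the probability under study is at most

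$$C\varepsilon^2\sum_{z\in\mathbb Z}\big((z+M')_++e^{-(z+M')^2/2}\big)\big(z_-+e^{-z^2/C}\big).$$

The series converges and $\varepsilon^2=1/k$. $\square$

## References

[1] C. Abraham, G. Biau, and B. Cadre. Simple estimation of the mode of a multivariate density. *Canad. J. Statist.*, 31(1):23–34, 2003.

[2] E. Arias-Castro, W. Qiao, and L. Zheng. Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. arXiv:2104.07870, 2021.

[3] A. Bhattacharjee and A. Auddy. Differentially private nonparametric modal learning with applications to regression and clustering. arXiv:2607.29675, 2026.

[4] Y.-C. Chen, C. R. Genovese, R. J. Tibshirani, and L. Wasserman. Nonparametric modal regression. *Ann. Statist.*, 44(2):489–514, 2016.

[5] A. Delalande and Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.*, 172(17):3321–3357, 2023.

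[6] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 19(2):633–667, 1991.

[7] O. P. Faugeras. A quantile-copula approach to conditional density estimation. *J. Multivariate Anal.*, 100(9):2083–2099, 2009.

[8] O. P. Faugeras. Prediction via the quantile-copula conditional density estimator. Toulouse School of Economics, version of September 19, 2011.

[9] P. Groeneboom. Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electron. J. Probab.*, 16, 2011.

[10] P. W. Holland and Y. J. Wang. Dependence function for continuous bivariate densities. *Comm. Statist. Theory Methods*, 16(3):863–876, 1987.

[11] J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.*, 18(1):191–219, 1990.

[12] P. Massart. The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Ann. Probab.*, 18(3):1269–1283, 1990.

[13] H. Ota, K. Kato, and S. Hara. Quantile regression approach to conditional mode estimation. *Electron. J. Stat.*, 13(2):3120–3160, 2019.

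[14] J. Pitman. *Combinatorial Stochastic Processes.* Lecture Notes in Mathematics 1875. Springer, Berlin, 2006.

[15] L. Takács. *Combinatorial Methods in the Theory of Stochastic Processes.* Wiley, New York, 1967.

[16] D. M. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, 26(2):305–321, 1978.

[17] A. B. Tsybakov. Recursive estimation of the mode of a multivariate distribution. *Probl. Inf. Transm.*, 26(1):31–37, 1990.

[18] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, New York, 2009.
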